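\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hC}{\widehat{\mathcal{C}}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\zmax}{\zeta_{\max}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand*{\appendixname}{}

\begin{document}

\begin{frontmatter}

\title{A short proof of the separable approximation of Mat\'ern covariance operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mat\'ern random fields with an uncertain correlation length are common inputs in hierarchical models.
Reduced basis samplers for such fields need a covariance operator which is a short linear combination of fixed operators.
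Latz, Eisenberger and Ullmann stated that valid covariance operators of this form approximate the Mat\'ern family at a factorial rate.
We give a proof in two elementary steps.
First we iterate the integrated Bessel equation.
Then we add a multiple of the identity and project.
No Bessel series, tail estimate or spectral decomposition is needed.
The proof covers all smoothness parameters $0<\nu<\infty$, including the integers, and the error bound has no exponential prefactor.
We recover the original bound up to two corrections of its normalisation, and we show that the statement is false without them.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{Sec:Intro}

Spatially varying coefficients in models of physical processes are often described by Gaussian random fields.
The correlation length of such a field is rarely known.
If it is treated as a random variable, then a Monte Carlo method meets a new dense covariance matrix in every step.
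Much of the resulting work can be done in advance when the covariance operator is \emph{linearly separable}, that is, a combination of a few fixed operators with parameter dependent scalar coefficients.

Mat\'ern operators do not depend on the correlation length in this way and have to be approximated.
A power series is used for this purpose in \cite{LEU}.
In \cite{KLMU} separable expansions are computed numerically, for instance by empirical interpolation; since these may be indefinite, the exact kernel is used again in the online phase.
For tensor train approximations of parameterised kernels see \cite{KS}.

In this note we revisit the main approximation result of Latz, Eisenberger and Ullmann \cite[Proposition~3.10]{LEU}.
Consider a bounded domain $D$, a smoothness $\nu\in(0,\infty)\setminus\mathbb{N}$, a standard deviation $\sigma$, and correlation lengths $0<\underline{\ell}\le\ell<\diam(D)$.
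The result asserts that for every even $N$ there is a valid covariance operator, linearly separable with $N$ terms, whose distance from the Mat\'ern operator is at most
\begin{equation}\label{Eq:LEU}
\mathrm{const}(\nu)\,(1+\zmax^{2\nu})\exp\left(\frac{\zmax^2}{4}\right)\frac{\zmax^{2N}}{N!},
\qquad \zmax:=\frac{\diam(D)}{\underline{\ell}}.
\end{equation}
We know of no proof other than the argument in \cite{LEU}, which has three parts.
The Bessel function $K_\nu$ is written as a difference of two series, and their tails are estimated.
The truncated operator is then argued to be trace-class.
Finally, its negative eigenvalues are removed, and an extremal eigenpair is used to bound the additional error.
The last two parts leave gaps.
Integrability on the diagonal does not make an indefinite kernel trace-class.
Moreover, removing eigenvalues is a nonlinear operation which need not preserve separability.

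We construct a different operator, for which validity and separability are both visible from the formula.
Its error is at most
\begin{equation}\label{Eq:ours}
3\sigma^2|D|\,\frac{\big(\sqrt{2\nu}\,(\zmax-1)\big)^N}{N!}
\end{equation}
for every $\nu\in(0,\infty)$, where $|D|$ is the volume of $D$.

\begin{example}
Take the exponential covariance $(\nu=1/2)$ on $D=(0,1)^2$ with $\sigma=1$, $\underline{\ell}=0.1$ and $N=40$.
Then \eqref{Eq:LEU} exceeds $10^{66}\cdot\mathrm{const}(\nu)$, whereas \eqref{Eq:ours} is less than $2.1\cdot10^{-3}$.
\end{example}

The bound \eqref{Eq:LEU} requires two corrections.
First, the constant must contain the scale factor $\sigma^2|D|$.
With this factor, \eqref{Eq:ours} implies \eqref{Eq:LEU} for all $\nu\le8$.
Second, for large $\nu$ one has to keep the factor $\sqrt{2\nu}$ of the Bessel argument in $\zmax$, or else let $N$ count pairs of terms, as the tail estimate in \cite[Appendix~B]{LEU} does.
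With either change, \eqref{Eq:ours} implies \eqref{Eq:LEU} for all remaining $\nu$.
The need for these corrections is not caused by our method: without them \emph{no} separable family satisfies \eqref{Eq:LEU} in general, see Proposition~\ref{Prop:lower}.

Both of our tools are classical.
The first is successive approximation for a Sturm--Liouville equation, in the form of the spectral parameter power series of Kravchenko and Porter \cite[Theorem~1]{KP}, who trace a special case to Weyl.
The second is the addition of a \emph{nugget}, a standard way to stabilise approximate covariance matrices, see e.g.\ \cite{LSGK}.
What we add is the way they fit together.
With the squared distance as spectral parameter the iteration separates the variables, and its first coefficient is constant, so the nugget costs no extra term.

We proceed as follows.
In \S\ref{Sec:Framework} we fix the notation.
The complete proof is in \S\ref{Subsec:kernel}--\ref{Subsec:valid}, and in \S\ref{Subsec:bound} we compare the two bounds.
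Appendix~\ref{App:UQ} is independent of the rest and gives a short proof of the hierarchical well-posedness theorem in \cite{LEU}.
Appendix~\ref{App:proofs} contains the proof of the lower bound.

\section{Mathematical framework}\label{Sec:Framework}

\subsection{Parameterised covariance operators}
Let $D\subseteq\mathbb{R}^d$ be non-empty, open and bounded, and let $X:=\mathcal{L}^2(D;\mathbb{R})$.
We write $\|\cdot\|$ for the operator norm on $X$.
The set $\mathrm{CO}(X)$ of \emph{valid covariance operators} consists of the self-adjoint, positive semidefinite, trace-class operators on $X$.

\begin{definition}
A family $\cC(\tau)$ of operators is \emph{linearly separable with $N$ terms} if $\cC(\tau)=\sum_{k=1}^NF_k(\tau)\cC_k$ with real-valued functions $F_k$ and bounded operators $\cC_k$ that are independent of $\tau$.
\end{definition}

\subsection{Mat\'ern-type covariance operators}
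We fix $\nu\in(0,\infty)$ and denote by $K_\nu$ the modified Bessel function of the second kind.

\begin{definition}
Put $M(0):=1$ and $M(x):=2^{1-\nu}\Gamma(\nu)^{-1}x^\nu K_\nu(x)$ for $x>0$.
For $\ell,\sigma>0$ the \emph{Mat\'ern operator} $\cC(\ell,\sigma)$ is the integral operator on $X$ with kernel
$\sigma^2M\big(\sqrt{2\nu}\,|\bsx-\bsx'|/\ell\big)$.
\end{definition}

We use two standard facts.
The first is that $M$ is a continuous correlation function \cite[\S2.10]{Stein}.
Thus $|M|\le1$, and $\cC(\ell,\sigma)$ is positive semidefinite.
The second is Bessel's equation, in the form
\begin{equation}\label{Eq:ODE}
\big(x^{1-2\nu}M'(x)\big)'=x^{1-2\nu}M(x)\qquad(x>0).
\end{equation}
It results from applying the rule $(x^\mu K_\mu)'=-x^\mu K_{\mu-1}=-x^\mu K_{1-\mu}$, see \cite[9.6.6, 9.6.28]{AS}, first with $\mu=\nu$ and then with $\mu=1-\nu$.

\section{Linearly separable approximation}\label{Sec:Main}

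\subsection{Basic idea}
Write $s=\sqrt{2\nu}/\ell$ and $z=|\bsx-\bsx'|$.
The task is to separate $s$ from $z$ in $M(sz)$.
If $\nu=1/2$, then $M(sz)=e^{-sz}$, and Taylor's formula in $s$ does this.
One way to derive that formula is to integrate the equation $u''=z^2u$ twice and to substitute the result into itself.
We do the same with \eqref{Eq:ODE}.
A weight now appears under the integral, but it is at most one if we start from the appropriate end of the parameter interval.

\subsection{Separation of the kernel}\label{Subsec:kernel}

\begin{lemma}\label{Lem:kernel}
Let $0\le a<b<\infty$ and $N\in2\mathbb{N}$.
There are continuous functions $F_1\equiv1,F_2,\dots,F_N$ on $[a,b]$ and $g_1,\dots,g_N$ on $[0,\infty)$ such that
\[
\Big|M(sz)-\sum_{k=1}^NF_k(s)g_k(z)\Big|\le\frac{((b-a)z)^N}{N!}\qquad(s\in[a,b],\ z\ge0).
\]
\end{lemma}

\begin{proof}
Let $s_0:=a$ if $\nu\le1/2$, and $s_0:=b$ otherwise.
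For $f\in C^0[a,b]$ define
\[
(Vf)(s):=\int_{s_0}^s\int_{s_0}^t(t/r)^{2\nu-1}f(r)\dd r\dd t .
\]
Since $r$ lies between $s_0$ and $t$, the weight $(t/r)^{2\nu-1}$ is at most one.
Hence $V$ maps $C^0[a,b]$ to itself, and by induction
\begin{equation}\label{Eq:V}
|(V^nf)(s)|\le\|f\|_\infty\frac{|s-s_0|^{2n}}{(2n)!}.
\end{equation}

Put $u_z(s):=M(sz)$.
On $(a,b)$ the operator $f\mapsto(s^{1-2\nu}f')'$ sends both $u_z$ and $z^2Vu_z$ to $z^2s^{1-2\nu}u_z$, by \eqref{Eq:ODE} and by the definition of $V$, respectively.
Its null space is spanned by $1$ and $s^{2\nu}$.
Therefore
\begin{equation}\label{Eq:Volterra}
u_z-z^2Vu_z=\alpha(z)+\beta(z)s^{2\nu}\qquad\text{on }[a,b].
\end{equation}
Evaluating at $s=a$ and $s=b$ shows that $\alpha$ and $\beta$ are continuous on $[0,\infty)$.
Now apply $z^{2j}V^j$ to \eqref{Eq:Volterra} and sum over $0\le j<N/2$.
The left-hand side telescopes, and we obtain
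\[
u_z-z^NV^{N/2}u_z=\sum_{j=0}^{N/2-1}\Big(z^{2j}\alpha(z)\,V^j[1]+z^{2j}\beta(z)\,V^j[s^{2\nu}]\Big).
\]
The right-hand side consists of $N$ products $g_k(z)F_k(s)$, the first of which is $\alpha(z)\cdot1$.
Since $|u_z|\le1$, the error bound follows from \eqref{Eq:V}.
\end{proof}

\subsection{Valid covariance operators}\label{Subsec:valid}
The separated kernel may be indefinite.
A shift makes the operator positive semidefinite, and a projection makes it trace-class.

\begin{theorem}\label{Thm:main}
Let $\nu\in(0,\infty)$, $0<\underline{\ell}<\overline{\ell}\le\infty$ and $N\in2\mathbb{N}$.
There is a family $\hC(\ell,\sigma)\in\mathrm{CO}(X)$, linearly separable with $N$ terms, such that
\[
\|\hC(\ell,\sigma)-\cC(\ell,\sigma)\|\le3\sigma^2|D|\,\frac{\rho^N}{N!},
\qquad\rho:=\sqrt{2\nu}\,\diam(D)\big(1/\underline{\ell}-1/\overline{\ell}\big),
\]
for all $\sigma>0$ and all finite $\ell\in[\underline{\ell},\overline{\ell}]$.
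\end{theorem}

\begin{proof}
Apply Lemma~\ref{Lem:kernel} with $a=\sqrt{2\nu}/\overline{\ell}$ and $b=\sqrt{2\nu}/\underline{\ell}$, and write $s=\sqrt{2\nu}/\ell$.
Let $A_k$ be the integral operator with the bounded, symmetric kernel $g_k(|\bsx-\bsx'|)$.
It is compact and self-adjoint.
By the Cauchy--Schwarz inequality, $A(s):=\sum_{k=1}^NF_k(s)A_k$ satisfies
\[
\|A(s)-\cC(\ell,1)\|\le|D|\,\rho^N/N!=:\varepsilon .
\]
As $\cC(\ell,1)$ is positive semidefinite, so is $A(s)+\varepsilon\,\mathrm{Id}$.

Let $P_m$ be the orthogonal projection in $X$ onto the polynomials of degree at most $m$.
Polynomials are dense in $X$ and $A_k$ is compact, so $\|P_mA_kP_m-A_k\|\to0$.
Since the $F_k$ are bounded, we can fix $P=P_m$ with $\|PA(s)P-A(s)\|\le\varepsilon$ for all $s\in[a,b]$.
Using $F_1\equiv1$, we set
\[
\hC(\ell,\sigma):=\sigma^2P\big(A(s)+\varepsilon\,\mathrm{Id}\big)P
=\sigma^2(PA_1P+\varepsilon P)+\sum_{k=2}^N\sigma^2F_k(s)\,PA_kP .
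\]
The first expression is self-adjoint, positive semidefinite and of finite rank, so it belongs to $\mathrm{CO}(X)$.
The second is linearly separable with $N$ terms.
Finally,
\[
\sigma^{-2}\|\hC(\ell,\sigma)-\cC(\ell,\sigma)\|
\le\|\varepsilon P\|+\|PA(s)P-A(s)\|+\|A(s)-\cC(\ell,1)\|\le3\varepsilon.\qedhere
\]
\end{proof}

The range of $\hC(\ell,\sigma)$ is a finite-dimensional space of polynomials.
In particular, samples of $\mathrm{N}(0,\hC(\ell,\sigma))$ are continuous without any further truncation; compare \cite[Proposition~3.11]{LEU}.

\subsection{Discussion of the error bound}\label{Subsec:bound}
The setting of \cite{LEU} is $\overline{\ell}=\diam(D)$.
Then $\zmax>1$ and $\rho=\sqrt{2\nu}(\zmax-1)$, which gives \eqref{Eq:ours}.
We now deduce \eqref{Eq:LEU}, even without the factor $(1+\zmax^{2\nu})\exp(\zmax^2/4)$.

\begin{corollary}\label{Cor:LEU}
Let $\overline{\ell}=\diam(D)$, and let $E_N$ be the supremum over $\ell$ of the error of the $N$-term family in Theorem~\ref{Thm:main}.
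\begin{itemize}
\item[(a)] For all $\nu$ we have $E_N\le3\sigma^2|D|\,(\nu/8)^{N/2}\,\zmax^{2N}/N!$. For $\nu\le8$ the factor $(\nu/8)^{N/2}$ can be omitted.
\item[(b)] For $\nu\ge1/2$ we have $E_N\le3\sigma^2|D|\,(\sqrt{2\nu}\,\zmax)^{2N}/N!$.
\item[(c)] For all $\nu$ we have $E_{2N}\le3e^{2\nu}\sigma^2|D|\,\zmax^{2N}/N!$.
\end{itemize}
\end{corollary}

\begin{proof}
For (a) use $\zmax-1\le\zmax^2/4$.
For (b) use $\rho\le\sqrt{2\nu}\,\zmax\le(\sqrt{2\nu}\,\zmax)^2$.
For (c) use $(2N)!\ge(N!)^2$ and $(2\nu)^N/N!\le e^{2\nu}$.
\end{proof}

A factor that grows like the one in (a) is unavoidable, even if validity is not required.

\begin{proposition}\label{Prop:lower}
Let $D=(0,1)$ and $\nu=p+1/2$ with $p\in\mathbb{N}$.
There is $c(\nu)>0$ such that, for every $N$, every family $\hC(\ell)$ which is linearly separable with $N$ terms satisfies
\[
\sup_{1/2\le\ell<1}\|\hC(\ell)-\cC(\ell,1)\|\ge c(\nu)\,\frac{(\sqrt{2\nu}/60)^N}{N!}.
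\]
\end{proposition}

The proof is given in Appendix~\ref{App:proofs}.
In this example $\zmax=2$ and $\rho=\sqrt{2\nu}$, so the base $\rho$ in Theorem~\ref{Thm:main} is optimal here up to the factor $60$.
The expression \eqref{Eq:LEU} is a constant multiple of $4^N/N!$.
Hence it fails for large $N$ once $\sqrt{2\nu}>240$.
We have not determined the exact range of $\nu>8$ for which the second correction is needed.
The first correction follows from scaling.
The best $N$-term error, which is positive by Proposition~\ref{Prop:lower}, is proportional to $\sigma^2$.
It is also proportional to $|D|$ when $D$ and the correlation lengths are dilated together.
Neither operation changes \eqref{Eq:LEU}.

\section{Conclusions}
We showed that the factorially convergent, separable approximation of Mat\'ern operators follows from Bessel's equation and the fact that the kernel is a correlation function.
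The approximation is a valid covariance operator and is linearly separable at the same time, for integer and non-integer smoothness alike.
Our estimates refer to exact arithmetic and to the number of separable terms.
We did not study rounding errors or the rank of the projection.

\appendix

\section{Hierarchical Bayesian inverse problems}\label{App:UQ}
The well-posedness theorem \cite[Theorem~A.3]{LEU} also has a short proof.
That theorem assumes well-posedness for almost every fixed hyperparameter, together with integrability of the associated Lipschitz and normalising constants.
None of these assumptions is needed.

Let $\mu$ be any probability measure for the pair $(\tau,\theta)$ of hyperparameter and random field.
Let $\mathcal{G}$ be a measurable forward map with values in $\mathbb{R}^{N_{\mathrm{obs}}}$, and let the noise covariance $\Gamma$ be symmetric and positive definite.
For data $y\in\mathbb{R}^{N_{\mathrm{obs}}}$ the posterior $\mu^y$ is given by Bayes' formula,
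\[
\frac{\mathrm{d}\mu^y}{\mathrm{d}\mu}=\frac{e^{-\Phi_y}}{Z_y},\qquad
\Phi_y(\theta):=\tfrac12\big|\Gamma^{-1/2}(\mathcal{G}(\theta)-y)\big|^2,\qquad
Z_y:=\int e^{-\Phi_y}\dd\mu .
\]
The Hellinger distance $\mathrm{d}_{\mathrm{Hel}}$ is the distance between the square roots of the densities in the norm $\|\cdot\|_\mu$ of $\mathcal{L}^2(\mu)$.
Continuity in $y$ is known in this generality \cite[Theorem~3.6]{Latz}.
Lipschitz bounds in terms of the potential are given in \cite{Stuart} and \cite[Theorem~5]{Sprungk}.
We follow their strategy, but use the Lipschitz constant of $e^{-\Phi_y/2}$ in place of that of $\Phi_y$.

\begin{theorem}
The posterior $\mu^y$ is well-defined for every $y$.
For every $r>0$ the map $y\mapsto\mu^y$ is Lipschitz continuous on $\{|y|\le r\}$ with respect to $\mathrm{d}_{\mathrm{Hel}}$.
\end{theorem}

\begin{proof}
The function $f_y:=e^{-\Phi_y/2}$ takes values in $(0,1]$.
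Hence $Z_y=\|f_y\|_\mu^2\in(0,1]$, and Bayes' formula determines $\mu^y$.
The gradient of $v\mapsto e^{-|v|^2/4}$ has length at most $1/2$, so
$\|f_y-f_{y'}\|_\mu\le\frac12|\Gamma^{-1/2}(y-y')|$.
In particular, $y\mapsto\|f_y\|_\mu$ is continuous and has a minimum $m_r>0$ on $\{|y|\le r\}$.
On this ball the triangle inequality gives
\[
\mathrm{d}_{\mathrm{Hel}}(\mu^y,\mu^{y'})
=\left\|\frac{f_y}{\|f_y\|_\mu}-\frac{f_{y'}}{\|f_{y'}\|_\mu}\right\|_\mu
\le\frac{2\|f_y-f_{y'}\|_\mu}{\|f_y\|_\mu}
\le\frac{|\Gamma^{-1/2}(y-y')|}{m_r}.\qedhere
\]
\end{proof}

\section{Proof of the lower bound}\label{App:proofs}
This appendix only serves to show that \eqref{Eq:LEU} must be corrected.
It is not used in the proof of Theorem~\ref{Thm:main} or Corollary~\ref{Cor:LEU}.

\begin{proof}[Proof of Proposition~\ref{Prop:lower}]
Put $\kappa:=\sqrt{2\nu}$ and $s=\kappa/\ell\in(\kappa,2\kappa]$, and denote the supremum in question by $E$.

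We first construct functionals which turn the Mat\'ern operators into exponentials.
Let $L:=-z^{-1}\,\mathrm{d}/\mathrm{d}z$, with formal adjoint $L^*h=(h/z)'$.
The differentiation rule after \eqref{Eq:ODE} and the identity $x^{1/2}K_{1/2}(x)=\sqrt{\pi/2}\,e^{-x}$ give
\[
L^p[M(sz)]=\gamma s^{2p}e^{-sz},\qquad\gamma=\gamma(\nu)>0 .
\]
Fix $\chi\in C_c^\infty(0,1/4)$ with $\chi\ge0$ and $\int\chi=1$.
For $t\in[0,1/2]$ let
\[
h_t:=(L^*)^p[\chi(\cdot-t)],\qquad k_t(x,x'):=h_t(x-x')\chi(x').
\]
The functions $k_t$ have compact support in $(0,1)^2$, and each of their derivatives is bounded uniformly in $t$.
Expand $k_t=\sum_{i,j}k_{t,ij}\,e_i\otimes e_j$ in the orthonormal sine basis $(e_i)$ of $X$.
Two integrations by parts in each variable give $\sum_{i,j}|k_{t,ij}|\le B$ with $B$ independent of $t$.
Thus $\Lambda_t(A):=\sum_{i,j}k_{t,ij}\langle Ae_j,e_i\rangle$ satisfies $|\Lambda_t(A)|\le B\|A\|$ for all bounded operators $A$.
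By Parseval's identity and integration by parts,
\[
\Lambda_t(\cC(\ell,1))=\int M(sz)h_t(z)\dd z=w(s)e^{-st},
\qquad w(s):=\gamma s^{2p}\int e^{-sz}\chi(z)\dd z .
\]
Let $w_0>0$ be the minimum of $w$ on $[\kappa,2\kappa]$.

Next, let $n:=N+1$, and for $j=1,\dots,n$ put
\[
s_j:=\kappa(1+j/n),\qquad\ell_j:=\kappa/s_j,\qquad q_j:=e^{-s_j/(2n)} .
\]
The $n$ operators $\hC(\ell_j)$ lie in a space of dimension at most $N$.
Hence $\sum_jc_j\hC(\ell_j)=0$ for some coefficients with $\max_j|c_j|=|c_m|=1$.
It follows that $\|\sum_jc_j\cC(\ell_j,1)\|\le nE$.
Applying $\Lambda_t$ with $t=i/(2n)$ we obtain
\[
\Big|\sum_{j=1}^nc_jw(s_j)q_j^{\,i}\Big|\le BnE\qquad(i=0,\dots,N).
\]
We combine these sums using the coefficients of the polynomial $\prod_{j\ne m}(q-q_j)$, whose absolute values add up to at most $2^N$.
Only the term $j=m$ survives, so
\[
w_0\prod_{j\ne m}|q_m-q_j|\le2^NBnE .
\]
By the mean value theorem, $|q_m-q_j|\ge e^{-\kappa/n}\kappa|m-j|/(2n^2)$.
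Moreover, $\prod_{j\ne m}|m-j|=(m-1)!\,(n-m)!\ge2^{-N}N!$ and $n^N\le e^nN!$.
Therefore
\[
E\ge\frac{w_0e^{-\kappa}}{Bn}\Big(\frac{\kappa}{8n^2}\Big)^NN!
\ge\frac{w_0e^{-\kappa-2}}{B(N+1)}\,\frac{(\kappa/(8e^2))^N}{N!}.
\]
Since $8e^2<60$, the sequence $(60/(8e^2))^N/(N+1)$ has a positive infimum, and the claim follows.
\end{proof}

\end{document}
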